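\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\half}{\overline{\tfrac12}}
\newcommand{\one}{\overline{1}}
\newcommand{\zero}{\overline{0}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\knows}{\mathsf{K}}
\newcommand{\prea}{\mathsf{EA^{Pr}}}
\newcommand{\ealp}{\mathsf{EA}^{\textnormal{\L}\Pi}}
\newcommand{\Lev}{\mathcal{L}_{\mathbf{evt}}}
\newcommand{\Lpr}{\mathcal{L}^{\Prob}_{\mathsf{EA}}}
\newcommand{\Lmod}{\mathcal{L}_{\mathsf{EA}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\St}{\mathsf{St}}
\newcommand{\md}{\mathsf{md}}
\newcommand{\eps}{\varepsilon}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\pspace}{\mathsf{PSPACE}}
\newcommand{\nexp}{\mathsf{NEXPTIME}}
\newcommand{\expspace}{\mathsf{EXPSPACE}}
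\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\MAER}{\mathsf{MA}\exists\mathbb{R}}
\newcommand{\succER}{\mathsf{succ}\text{-}\exists\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{convention}{Convention}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Probabilities, Actions, and Knowledge in Fuzzy Modal Logic:\\ Decidability and Complexity over Arbitrary Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic $\prea$ of Kozhemiachenko and Sedl\'ar combines {\L}ukasiewicz and product connectives with probabilities, actions, and knowledge. It lacks the finite model property, and its decidability over arbitrary Kripke frames was left open. We prove that its local satisfiability problem over arbitrary frames is decidable and complete for $\MAER$. This is the class of problems reducible to sentences of real arithmetic in which real existential quantifiers alternate with Boolean universal ones; it lies between $\nexp$ and $\expspace$. Satisfiability over finitely branching frames is complete for the same class, so the $\pspace$ bound previously stated for it fails unless $\pspace=\nexp$. Over both classes of frames, satisfiability is $\nexp$-complete for the {\L}ukasiewicz fragment with $\triangle$, and $\ER$-complete for the full language when the modal depth on both layers is bounded.
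\end{abstract}

\section{Introduction}\label{sec:intro}
An agent who does not know the current state, or cannot predict the outcome of an action, has to reckon with a whole set of probability measures. The infimum of the probabilities that they give to an event is its \emph{lower probability}. This infimum need not be attained: an event can have positive probability under every measure in the set and still have lower probability~$0$.

This paper determines the complexity of a logic that can express such situations.

\paragraph{Fuzzy Probabilistic Logics}
H\'ajek, Godo, and Esteva~\cite{HGE95} proposed reading the probability of an event $\alpha$ as the truth degree of an atom $\Prob(\alpha)$ and combining such atoms by fuzzy connectives. With both {\L}ukasiewicz and product connectives~\cite{EGM01}, one can speak about conditional probability and independence. H\'ajek and Tulipani~\cite{HT01} showed that the resulting propositional logic is in $\pspace$. Corsi et al.~\cite{CFGH23} studied a {\L}ukasiewicz-based logic with an $\mathbf{S5}$ modality inside and outside $\Prob$. The logic $\prea$ of Kozhemiachenko and Sedl\'ar~\cite{KS26} has both families of connectives, and it has knowledge and action modalities on both layers.

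\paragraph{Infinite Branching}
The main theorem of~\cite{KS26} states that $\prea$-satisfiability over \emph{finitely branching} frames is $\pspace$-complete. The restriction guarantees that infima are attained, and it changes the set of satisfiable formulas. The unrestricted problem is left open there. The authors point out that decidability is unknown already for modal {\L}ukasiewicz logic with the projection $\triangle$. They conjecture that, over arbitrary frames, $\prea$ has the same complexity as its probability-free counterpart $\ealp$.

\paragraph{Contributions}
We remove the restriction on frames. Our main result (Theorem~\ref{thm:main}) is that satisfiability in $\prea$ over arbitrary frames is decidable and complete for the mixed alternation class $\MAER$ (Definition~\ref{def:mixed}), where
\[\nexp\subseteq\MAER\subseteq\expspace.\]
The same holds for $\ealp$, which proves the conjecture. Throughout, satisfiability is local, that is, truth at one state.

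Both logics are also $\MAER$-complete over finitely branching frames. Thus infinite branching costs nothing up to polynomial-time reductions. This also corrects the main theorem of~\cite{KS26}: its upper bound cannot hold unless $\pspace=\nexp$. Remark~\ref{rem:gap} locates the gap in its proof.

We then classify two fragments, over both classes of frames. Without the product connectives, but with $\triangle$, satisfiability is $\nexp$-complete (Theorem~\ref{thm:additive}). With all connectives and a fixed bound on the modal depth of both layers, it is $\ER$-complete (Theorem~\ref{thm:depth}).

The main difficulty is that an unattained infimum is described by a real quantifier `for every $\eps>0$', and these quantifiers are nested as deeply as the modalities. We eliminate all of them by testing each state at $n+1$ widely separated tolerances, where $n$ is the number of subformulas.

\paragraph{Plan of the Paper}
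Section~\ref{sec:language} recalls the logic. Section~\ref{sec:expressivity} shows what it can express and derives the lower bound. Section~\ref{sec:decidability} proves the main theorem, and Section~\ref{sec:fragments} treats the fragments. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open questions. Proofs not given in the main text are in the appendix.

\section{Language and Semantics}\label{sec:language}
We use the languages and models of~\cite{KS26}. Let $p$, $a$, and $A$ range over disjoint countable sets of variables, actions, and agents.

\begin{definition}[Languages]
The event language $\Lev$ and the probabilistic language $\Lpr$ are given by
\begin{align*}
\alpha&\Coloneqq p\mid{\sim}\alpha\mid\alpha\wedge\alpha\mid\knows_A\alpha\mid[a]\alpha,\\
\phi&\Coloneqq\Prob_A(\alpha)\mid\half\mid\neg\phi\mid\triangle\phi\mid\phi\to\phi\mid\phi\bullet\phi\mid\phi\to_\Pi\phi\mid\knows_A\phi\mid[a]\phi.
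\end{align*}
The language $\Lmod$ of $\ealp$ has variables $p$ as atoms in place of $\Prob_A(\alpha)$. A formula is \emph{additive} if it contains neither $\bullet$ nor $\to_\Pi$. The \emph{outer modal depth} $\md(\phi)$ is the nesting depth of modalities outside atoms.
\end{definition}

\begin{definition}[Frames and models]
A \emph{frame} consists of a set $W\neq\varnothing$, an equivalence relation $\mathsf E_A$ on $W$ for each agent, and a binary relation $\mathsf R_a$ on $W$ for each action. It is \emph{finitely branching} if all sets $\mathsf E_A(w)$ and $\mathsf R_a(w)$ are finite.
\begin{itemize}
\item An \emph{event model} is a frame with a classical valuation. It gives each $\alpha\in\Lev$ a truth set $\|\alpha\|\subseteq W$ by the usual Kripke clauses.
\item A \emph{probabilistic model} is an event model with a finitely additive probability measure $\mu_{w,A}$ for each state and agent. The domain of $\mu_{w,A}$ is an algebra of subsets of $W$ that contains all $\|p\|$ and is closed under the modal operators.
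\item An \emph{$\ealp$-model} is a frame with values $v(p,w)\in[0,1]$ for all $p$ and $w$.
\end{itemize}
\end{definition}

\begin{definition}[Interpretation]\label{def:semantics}
Atoms have the values $\I(\Prob_A(\alpha),w)=\mu_{w,A}(\|\alpha\|)$ and $\I(p,w)=v(p,w)$. The constant $\half$ has value $\frac12$. Connectives are evaluated at each state by
\begin{gather*}
\neg u=1-u,\qquad u\to v=\min(1,1-u+v),\qquad u\bullet v=uv,\\
\triangle u=\begin{cases}1&\text{if }u=1,\\0&\text{otherwise,}\end{cases}\qquad
u\to_\Pi v=\begin{cases}1&\text{if }u\le v,\\v/u&\text{otherwise.}\end{cases}
\end{gather*}
With $\inf\varnothing=1$, modalities are evaluated by
\[\I(\knows_A\phi,w)=\inf_{w'\in\mathsf E_A(w)}\I(\phi,w'),\qquad\I([a]\phi,w)=\inf_{w'\in\mathsf R_a(w)}\I(\phi,w').\]
A formula is \emph{satisfiable} if it has value $1$ at some state of some model, and \emph{valid} if it has value $1$ at all states of all models.
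\end{definition}

\begin{convention}
We abbreviate $\one\coloneqq\half\to\half$, $\zero\coloneqq\neg\one$, $\langle a\rangle\phi\coloneqq\neg[a]\neg\phi$, and
\begin{align*}
\phi\oplus\chi&\coloneqq\neg\phi\to\chi,&\phi\odot\chi&\coloneqq\neg(\phi\to\neg\chi),\\
\phi\preceq\chi&\coloneqq\triangle(\phi\to\chi),&\phi\approx\chi&\coloneqq(\phi\preceq\chi)\odot(\chi\preceq\phi).
\end{align*}
So $\oplus$ is truncated addition, $\preceq$ and $\approx$ are two-valued comparisons, and $\phi\odot\chi$ has value $1$ iff both arguments do. All reductions are polynomial-time many-one reductions.
\end{convention}

We take $\triangle$ as primitive so that additive formulas may use it. The full language is unaffected, since $\triangle\phi$ is equivalent to $\neg\phi\to_\Pi\zero$. The map $\phi\mapsto\neg\triangle\phi$ reduces validity and unsatisfiability to each other.

\section{Expressivity}\label{sec:expressivity}
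We start with two examples of the behaviour of infima.

\begin{example}
The formula
\[([a]\Prob_A(p)\approx\zero)\odot[a]\neg(\Prob_A(p)\preceq\zero)\]
says that $p$ has positive probability after every outcome of $a$, while its lower probability is $0$. It is satisfiable, but not on a finitely branching frame.
\end{example}

One might try to handle such formulas by asking for successors that attain the infima up to one very small error. This is unsound, however small the error is.

\begin{example}\label{ex:tolerance}
Consider
\[([a]p\approx\zero)\odot([a]q\approx\langle a\rangle q)\odot[a]\bigl((q\preceq p)\odot\neg(q\preceq\zero)\bigr).\]
The last two conjuncts make $q$ a positive constant on the successors and a lower bound for $p$. So the formula is unsatisfiable. Yet for every $\eps\in(0,1]$, a single successor with $p=q=\eps$ satisfies these two conjuncts and brings $p$ within $\eps$ of the required infimum~$0$.
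\end{example}

The second conjunct of this example fixes a real number across all successors. We now use this ability to encode a fragment of real arithmetic.

\begin{definition}[Mixed formulas]\label{def:mixed}
Arithmetic terms are built from variables and binary integer numerals by $+$, $-$, and $\cdot$. A \emph{mixed formula} is built from quantifier-free formulas over such terms by $\wedge$, $\vee$, real quantifiers $\exists z$, and Boolean quantifiers $\forall b\in\{0,1\}$. It is \emph{existential} if it has no universal quantifier, and \emph{linear} if one factor of every product is a numeral. The class $\MAER$ consists of the languages reducible to the set of mixed sentences true in $\R$. Restricting to existential sentences gives $\ER$.
\end{definition}

This is the discrete counterpart of the mixed alternation class that Cucker and Briquel~\cite{CB07} introduced for computation over the reals; see also~\cite{BM16}. The next two statements use classical techniques of Stockmeyer and Meyer~\cite{SM73} and Fischer and Rabin~\cite{FR74}.

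\begin{lemma}\label{lem:mixed}
The following constructions are available, and each preserves linearity.
\begin{enumerate}
\item \emph{Expansion.} A mixed formula of length $\ell$ can be turned into an equivalent prenex existential formula in time $2^{O(\ell)}$.
\item \emph{Sharing.} A mixed formula $\bigwedge_{i=1}^r\exists\bar z\,(\Phi_i\wedge\Psi)$ is equivalent to one consisting of a single copy of each of $\Psi,\Phi_1,\dots,\Phi_r$ and of further symbols computable in time polynomial in $r$ and the length of $\bar z$.
\item \emph{Iteration.} Given a quantifier-free relation $\rho(\bar u,\bar v)$ and $e\ge1$ in binary, a mixed formula defining the $e$-fold composition of $\rho$ is computable in polynomial time.
\end{enumerate}
\end{lemma}

Below, $\succER$ is the class of the succinct existential theory of the reals~\cite{ZBL23,BDLZ24}.

\begin{proposition}\label{prop:classes}
Truth of linear mixed sentences is $\nexp$-complete. Moreover,
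\[\nexp\subseteq\MAER\subseteq\succER\subseteq\expspace.\]
\end{proposition}

\begin{proposition}\label{prop:hard}
From a mixed sentence $\Theta$, one can compute in polynomial time a formula $\phi_\Theta\in\Lmod$ whose only modality is $[a]$ and such that:
\begin{enumerate}
\item if $\Theta$ is true, then $\phi_\Theta$ is satisfiable in a finite model;
\item if $\phi_\Theta$ is satisfiable in any model, then $\Theta$ is true.
\end{enumerate}
If $\Theta$ is linear, then $\phi_\Theta$ is additive. The same holds for $\Lpr$, using only atoms $\Prob_A(p)$ with one agent $A$.
\end{proposition}
\begin{proof}
We first bring $\Theta$ to the form $Q_1z_1\dots Q_rz_r\,\Psi$, where each quantifier is $\exists z_i\ge0$ or $\forall z_i\in\{0,1\}$, and $\Psi$ is a Boolean combination of atoms
\[z_i=1,\qquad z_i\le z_j,\qquad z_i=z_j+z_k,\qquad z_i=z_jz_k.\]
To do so, pass to prenex form and name all subterms by innermost existential variables. Numerals and products by numerals are computed by doubling and adding. Then write every real variable as a difference of two non-negative ones, move negative summands across each atom, and name subterms again. Linear sentences need no product atoms, and no universal quantifiers are introduced.

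We represent $z_i$ by the ratio of the values of $p_i$ and $p_0$. Let $\Psi^*$ result from $\Psi$ by expressing Boolean connectives through $\neg$ and $\odot$ and replacing the four kinds of atoms by
\[p_i\approx p_0,\qquad p_i\preceq p_j,\qquad p_i\approx(p_j\oplus p_k),\qquad(p_0\bullet p_i)\approx(p_j\bullet p_k).\]
Let $\beta_i$ be $\langle a\rangle(p_i\approx\zero)\odot\langle a\rangle(p_i\approx p_0)$ if $Q_i$ is universal, and $\one$ otherwise. Put
\begin{align*}
\chi_r&=\Psi^*\odot\bigodot_{j=1}^r(p_j\preceq\half),\\
\chi_{i-1}&=\bigodot_{j=0}^{i-1}\bigl(([a]p_j\approx p_j)\odot(\langle a\rangle p_j\approx p_j)\bigr)\odot\beta_i\odot[a]\chi_i,\\
\phi_\Theta&=\neg(p_0\preceq\zero)\odot\chi_0.
\end{align*}

Suppose that $\Theta$ is true. Its truth is witnessed by a finite tree of partial assignments, with one child at each existential step and two at each universal step. Choose $h\in(0,1]$ with $hz\le\frac12$ for every number $z$ in this tree. Let $\mathsf R_a$ be the child relation and let all $\mathsf E_A$ be the identity. At a node $(z_1,\dots,z_i)$, give $p_0$ the value $h$ and $p_j$ the value $hz_j$ for $1\le j\le i$. By downward induction, $\chi_i$ has value $1$ at all nodes of depth $i$. This proves Item~1.

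For Item~2, we show by downward induction that if $\I(\chi_i,w)=1$ and $h=v(p_0,w)>0$, then $Q_{i+1}z_{i+1}\dots Q_rz_r\,\Psi$ holds at $z_j=v(p_j,w)/h$, $1\le j\le i$. For $i=r$, the bounds $p_j\preceq\half$ ensure that no sum is truncated. If $\chi_{i-1}$ has value $1$ at $w$, its first conjuncts force $w$ to have a successor and force all successors to agree with $w$ on $p_0,\dots,p_{i-1}$. Every successor satisfies $\chi_i$, so any of them supplies an existential witness $z_i$. If $Q_i$ is universal, $\beta_i$ supplies successors with $z_i=0$ and with $z_i=1$, because the formulas under its diamonds are two-valued.

For $\Lpr$, replace $p_j$ by $\Prob_A(p_j)$. The proof of Item~2 is unchanged. For Item~1, add $2^{r+1}$ isolated states carrying all classical assignments to $p_0,\dots,p_r$, and let $\mu_{w,A}$ be the product measure on them with the required marginals.
\end{proof}

\section{Decidability of $\prea$}\label{sec:decidability}
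We now prove the matching upper bound. We first describe the realisable vectors of truth values in real arithmetic. We then replace the universal real quantifiers of this description by infinitesimals, and finally replace the infinitesimals by explicit real numbers.

\begin{convention}
Fix $\phi\in\Lpr\cup\Lmod$. Let $S$ be the set of its subformulas, where atoms are not decomposed. Let $\At\subseteq S$ be the set of atoms and $M\subseteq S$ the set of formulas beginning with a modality. Put $n=|S|$ and $d=\md(\phi)$. The letters $x,y$ denote $n$-tuples indexed by $S$.
\end{convention}

For $C\subseteq[0,1]^\At$, a \emph{$C$-model} is a frame with a vector in $C$ at each state, giving the values of the atoms. It \emph{realises} $x$ if at some state $w$ we have $x_\psi=\I(\psi,w)$ for all $\psi\in S$. It is \emph{witnessed} if each non-empty infimum used in evaluating a formula of $M$ is attained.

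\begin{definition}[Types]\label{def:types}
We call $x$ a \emph{type}, written $T(x)$, if $x\in[0,1]^S$, its restriction to $\At$ lies in $C$, it respects $\half$ and the connectives, and $x_{\knows_A\psi}\le x_\psi$ for all $\knows_A\psi\in S$. Put
\begin{align*}
x\leadsto_ay&\quad\text{iff}\quad y_\psi\ge x_{[a]\psi}\text{ for all }[a]\psi\in S,\\
x\leadsto_Ay&\quad\text{iff}\quad y_{\knows_A\psi}=x_{\knows_A\psi}\text{ for all }\knows_A\psi\in S.
\end{align*}
If $\theta\in M$ is $[m]\psi$ or $\knows_m\psi$, we call $m$ its \emph{label} and put
\[\St_\theta(x,y,\eps)\coloneqq x_\theta=1\ \vee\ (x\leadsto_my\ \wedge\ y_\psi\le x_\theta+\eps).\]
Finally, let $G_0=G^0_0=T$ and
\begin{align*}
G_{k+1}(x)&\coloneqq T(x)\wedge\bigwedge_{\theta\in M}\forall\eps>0\ \exists y\,\bigl(\St_\theta(x,y,\eps)\wedge G_k(y)\bigr),\\
G^0_{k+1}(x)&\coloneqq T(x)\wedge\bigwedge_{\theta\in M}\exists y\,\bigl(\St_\theta(x,y,0)\wedge G^0_k(y)\bigr).
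\end{align*}
\end{definition}

\begin{lemma}\label{lem:types}
For every $C\subseteq[0,1]^\At$ and $x\in\R^S$:
\begin{enumerate}
\item $G_d(x)$ holds iff $x$ is realised in a $C$-model;
\item $G_d^0(x)$ holds iff $x$ is realised in a witnessed $C$-model, iff $x$ is realised in a finite $C$-model.
\end{enumerate}
\end{lemma}

Probabilities only affect the choice of $C$. The next lemma combines the sample-independent semantics of~\cite{KS25,KS26} with the small-support argument of~\cite{FHM90,HT01}.

\begin{lemma}\label{lem:polytope}
There is a rational polytope $C_\phi\subseteq[0,1]^\At$ such that:
\begin{enumerate}
\item $\phi$ is satisfiable iff it is satisfiable in a $C_\phi$-model, and likewise over finitely branching frames;
\item a linear mixed formula defining $C_\phi$ is computable from $\phi$ in polynomial time. If the modal depth of events is bounded by a constant, this formula can be taken to be existential.
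\end{enumerate}
\end{lemma}

From now on, $C=C_\phi$. A \emph{closed condition} is a formula built from non-strict polynomial inequalities by $\wedge$ and $\vee$. Each $\St_\theta$ is a closed condition. So is membership in $C_\phi$, written as a system of linear inequalities; the size of this system plays no role. In $T$, the requirement that $z$ is the value of $u\to v$, $\triangle u$, or $u\to_\Pi v$ is written, respectively, as
\begin{gather*}
(u\le v\wedge z=1)\vee(v\le u\wedge z=1-u+v),\\
(u=1\wedge z=1)\vee(1-u>0\wedge z=0),\\
(u\le v\wedge z=1)\vee(v\le u\wedge u>0\wedge zu=v).
\end{gather*}
The constant and the other connectives give polynomial equations. Replacing each `${}>0$' above by `${}\ge\eta$' turns $T(x)$ into a closed condition $T(x;\eta)$. For $\eta>0$, it implies $T(x)$.

All these formulas can be read in any real closed field. We use Tarski's \emph{transfer principle}: if $F\subseteq K$ are real closed, a first-order sentence with parameters in $F$ holds in $F$ iff it holds in $K$~\cite[Chapter~2]{BPR06}.

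\begin{definition}[Towers]
Let $F\subseteq K$ be ordered fields. An element $s\in K$ is \emph{infinitesimal over $F$} if $0<s<c$ for all positive $c\in F$. A tuple $(s_1,\dots,s_N)$ is a \emph{tower over $F$} if $s_1$ is infinitesimal over $F$ and $0<s_{i+1}<s_i^t$ for all $i<N$ and $t\in\mathbb N$. The \emph{dominant term} of a non-zero polynomial in $X_1,\dots,X_N$ is found by minimising the exponent of $X_N$, then that of $X_{N-1}$, and so on.
\end{definition}

Towers over $\R$ of any length exist: order $\R(X_1,\dots,X_N)$ by the signs of dominant terms and take the real closure.

\begin{lemma}\label{lem:towers}
Let $\bar s$ be a tower over a subfield $F$ of a real closed field $K$.
\begin{enumerate}
\item For non-zero $P\in F[X_1,\dots,X_N]$, the sign of $P(\bar s)$ is that of the coefficient of its dominant term. In particular, $s_1,\dots,s_N$ are algebraically independent over $F$.
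\item For $0\le i<N$, the tuple $(s_{i+1},\dots,s_N)$ is a tower over the real closure of $F(s_1,\dots,s_i)$ in $K$.
\end{enumerate}
\end{lemma}

In Example~\ref{ex:tolerance}, the approximation fails because the value of $[a]q$ is adapted to the tolerance. The idea of the next definition is that $n$ values cannot be adapted to $n+1$ independent tolerances at once.

\begin{definition}[Approximation at several tolerances]\label{def:star}
Let $N_0=1$ and $N_{k+1}=1+(n+1)(1+N_k)$, so that $N_k\le(2n+3)^k$. Split a tuple of length $N_{k+1}$ as
\[\bar s=(\eta,\eps_0,\bar s^0,\eps_1,\bar s^1,\dots,\eps_n,\bar s^n),\]
where each $\bar s^j$ has length $N_k$. Put $G_0^*(x;\eta)\coloneqq T(x;\eta)$ and
\[G^*_{k+1}(x;\bar s)\coloneqq T(x;\eta)\wedge\bigwedge_{j=0}^n\bigwedge_{\theta\in M}\exists y\,\bigl(\St_\theta(x,y,\eps_j)\wedge G_k^*(y;\bar s^j)\bigr).\]
\end{definition}

The following lemma is the core of the paper. Its proof replaces a solution $x$ by another one. The condition $D$ records the constraints that this replacement must respect.

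\begin{lemma}\label{lem:key}
Let $F\subseteq K$ be real closed fields, let $\bar s\in K^{N_k}$ be a tower over $F$, and let $D(x)$ be a closed condition with coefficients in $F$. Then
\[F\models\exists x\,(D(x)\wedge G_k(x))\quad\text{iff}\quad K\models\exists x\,(D(x)\wedge G_k^*(x;\bar s)).\]
\end{lemma}
\begin{proof}
Both directions are by induction on $k$, for all $F$, $K$, $\bar s$, and $D$ simultaneously.

From left to right, we show that if $x\in F^S$ and $F\models G_k(x)$, then $K\models G_k^*(x;\bar s)$. Since $\eta$ is infinitesimal over $F$, the condition $T(x)$ implies $T(x;\eta)$. This settles $k=0$. Now let $F\models G_{k+1}(x)$, and fix $j$ and $\theta$. Let $F_j$ be the real closure of $F(\eps_j)$ in $K$. By transfer, $F_j\models G_{k+1}(x)$, so some $y\in F_j^S$ satisfies $\St_\theta(x,y,\eps_j)$ and $G_k(y)$. The tuple $(\eps_j,\bar s^j)$ is a tower over $F$, so $\bar s^j$ is a tower over $F_j$ by Lemma~\ref{lem:towers}. The induction hypothesis gives $K\models G_k^*(y;\bar s^j)$.

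From right to left, the case $k=0$ follows by transfer, since $T(x;\eta)$ implies $T(x)$. Now suppose that $x\in K^S$ satisfies $D(x)\wedge G^*_{k+1}(x;\bar s)$.

\emph{Step 1: choosing a tolerance.}
Put $L_0=F(\eta)$ and $L_{j+1}=L_j(\eps_j,\bar s^j)$ for $0\le j\le n$. The sets
\[O_j=\{z\in K:|z|\le c\text{ for some }c\in L_j\}\qquad(0\le j\le n+1)\]
form an increasing chain of convex subrings of $K$. We claim that for some $j\le n$,
\begin{equation}\label{eq:gap}
F(x)\cap O_{j+1}\subseteq O_j.
\end{equation}
Otherwise, choose a positive $e_j\in(F(x)\cap O_{j+1})\setminus O_j$ for each $j\le n$. Then $e_0$ exceeds every element of $F$. For $j<n$, the element $e_{j+1}$ exceeds all powers of $e_j$, since these lie in $O_{j+1}$. So $(1/e_0,\dots,1/e_n)$ is a tower over $F$. By Lemma~\ref{lem:towers}, $F(x)$ then contains $n+1$ elements algebraically independent over $F$. This is impossible, since $x$ has $n$ coordinates. Fix $j$ satisfying~\eqref{eq:gap}.

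\emph{Step 2: rounding.}
Let $O=O_{j+1}$, and let $\mathfrak m$ consist of the elements whose absolute value is below every positive element of $L_{j+1}$. This is a convex ideal of $O$, and every element of $O\setminus\mathfrak m$ is invertible in $O$. Hence $O/\mathfrak m$ is an ordered field. Let $K'$ be its real closure. The quotient map $\pi\colon O\to K'$ is a ring homomorphism that preserves $\le$. It embeds the ordered field $L_{j+1}$, which we identify with its image.

Consequently, $\pi$ preserves closed conditions with coefficients in $L_{j+1}$. The coordinates of $x$ and of all existential witnesses in $G^*_{k+1}(x;\bar s)$ lie in $[0,1]\subseteq O$, because each of these tuples is a type. Apply $\pi$ to $x$ and to all witnesses, including the nested ones, for the conjuncts with index $j$. For $x'=\pi(x)$, we obtain
\begin{equation}\label{eq:rounded}
K'\models D(x')\wedge T(x';\eta)\wedge\bigwedge_{\theta\in M}\exists y\,\bigl(\St_\theta(x',y,\eps_j)\wedge G_k^*(y;\bar s^j)\bigr).
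\end{equation}

\emph{Step 3: $\eps_j$ is infinitesimal over $F(x')$.}
Take an element $P(x')/Q(x')$ of $F(x')$, where $P,Q$ have coefficients in $F$ and $Q(x')\ne0$. Then $Q(x)\notin\mathfrak m$, so $e=P(x)/Q(x)$ lies in $F(x)\cap O$. By~\eqref{eq:gap}, $|e|\le c$ for some $c\in L_j$. Since $\eps_j$ is infinitesimal over $L_j$ by Lemma~\ref{lem:towers},
\[|P(x')/Q(x')|=|\pi(e)|\le c<1/\eps_j.\]
Applying this bound to inverses proves the claim.

\emph{Step 4: applying the induction hypothesis.}
Let $F'$ and $F''$ be the real closures in $K'$ of $F(x')$ and $F(x',\eps_j)$. By Step~3, $(\eps_j,\bar s^j)$ is a tower over $F(x')$. By Lemma~\ref{lem:towers}, $\eps_j$ is infinitesimal over $F'$ and $\bar s^j$ is a tower over $F''$. For $\theta\in M$, apply the induction hypothesis to $F''\subseteq K'$ and to $\St_\theta(x',y,\eps_j)$, viewed as a closed condition on $y$. By~\eqref{eq:rounded},
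\[F''\models\exists y\,\bigl(\St_\theta(x',y,\eps_j)\wedge G_k(y)\bigr).\]
Every positive $\eps\in F'$ exceeds $\eps_j$, so this sentence stays true with $\eps$ in place of $\eps_j$. Its parameters then lie in $F'$, and it holds in $F'$ by transfer. Also, $T(x';\eta)$ implies $T(x')$. Thus $F'\models D(x')\wedge G_{k+1}(x')$. A final transfer gives $F\models\exists x\,(D(x)\wedge G_{k+1}(x))$.
\end{proof}

The formula $G_d^*$ is existential. This lets us replace the tower by real numbers that are reached by few squarings. We write $f^e$ for the $e$-th iterate of a function $f$.

\begin{lemma}\label{lem:numbers}
There is an absolute constant $\kappa\in\mathbb N$ with the following property. Let $\Phi(s_1,\dots,s_N)$ be a prenex existential formula, let $\ell\ge2$ bound both its length and $N$, and let $e\ge\ell^\kappa$ be an integer. Put $f(t)=t^2$ and $\sigma_i=f^{ie}(\frac12)$. Then, for every tower $\bar s$ over $\R$ in a real closed field $K\supseteq\R$,
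\[K\models\Phi(\bar s)\quad\text{iff}\quad\R\models\Phi(\bar\sigma).\]
If $\Phi$ is linear, the same holds with $f(t)=t/2$.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Satisfiability of $\Lpr$-formulas over arbitrary frames is $\MAER$-complete. The same holds over finitely branching frames, and for $\Lmod$-formulas over either class of frames. Hardness holds with one action modality, no knowledge modalities, and variables as the only events.
\end{theorem}
\begin{proof}
All lower bounds follow from Proposition~\ref{prop:hard}. For the upper bounds, we write membership in $C_\phi$ by the mixed formula of Lemma~\ref{lem:polytope}. Then $T(x)$ and $T(x;\eta)$ are mixed formulas of size polynomial in the length $|\phi|$.

\emph{Finitely branching frames.}
Models on such frames are witnessed. By Lemmas~\ref{lem:types} and~\ref{lem:polytope}, $\phi$ is satisfiable on such a frame iff $\exists x\,(x_\phi=1\wedge G_d^0(x))$ is true. By sharing (Lemma~\ref{lem:mixed}), $G^0_{k+1}$ can be written with one copy of $G_k^0$ and polynomially many further symbols. Since $d\le|\phi|$, we obtain a mixed sentence in polynomial time.

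\emph{Arbitrary frames.}
Let $\Phi(\bar s)$ result from
\[\exists x\,(x_\phi=1\wedge G_d^*(x;\bar s))\]
by expanding each copy of the formula for $C_\phi$ and passing to prenex form. The expansion defines $C_\phi$ over $\R$. By transfer, it is equivalent to the inequalities for $C_\phi$ in every real closed extension of $\R$. The recursion for $G_d^*$ has depth $d$ and at most $n(n+1)$ branches at each step. So the length of $\Phi$ and the number $N_d$ are at most $\ell=2^{q(|\phi|)}$ for a fixed polynomial $q$.

Put $e=\ell^\kappa$, and let $f$ and $\bar\sigma$ be as in Lemma~\ref{lem:numbers}. Let $\bar s$ be a tower over $\R$ in a real closed field $K$. Then
\begin{align}
\phi\text{ is satisfiable}
&\iff\R\models\exists x\,(x_\phi=1\wedge G_d(x))&&\text{(Lemmas~\ref{lem:types} and~\ref{lem:polytope})}\notag\\
&\iff K\models\Phi(\bar s)&&\text{(Lemma~\ref{lem:key})}\notag\\
&\iff\R\models\Phi(\bar\sigma)&&\text{(Lemma~\ref{lem:numbers}).}\label{eq:chain}
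\end{align}

It remains to express $\Phi(\bar\sigma)$ succinctly; the reduction never writes down $\Phi$. Let $g=f^e$, and let $\widehat G_k(x,t)$ be the relation $G_k^*(x;t,g(t),\dots,g^{N_k-1}(t))$. Then $\widehat G_0(x,t)$ is $T(x;t)$. By Definition~\ref{def:star}, $\widehat G_{k+1}(x,t)$ is equivalent to
\[T(x;t)\wedge\bigwedge_{j=0}^n\bigwedge_{\theta\in M}\exists\eps,t',y\,\Bigl(\eps=g^{1+j(1+N_k)}(t)\wedge t'=g(\eps)\wedge\St_\theta(x,y,\eps)\wedge\widehat G_k(y,t')\Bigr).\]
The numbers $e$ and $N_k$ have polynomially many binary digits. By iteration (Lemma~\ref{lem:mixed}), both equations involving $g$ have mixed definitions of polynomial size. By sharing, one copy of $\widehat G_k$ suffices. So a mixed formula for $\widehat G_d$ is computable in polynomial time. By~\eqref{eq:chain}, $\phi$ is satisfiable iff the mixed sentence
\[\exists x,t_0,t\,\bigl(2t_0=1\wedge t=g(t_0)\wedge x_\phi=1\wedge\widehat G_d(x,t)\bigr)\]
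is true.
\end{proof}

Together with Proposition~\ref{prop:classes}, this gives the following.

\begin{corollary}\label{cor:main}
Satisfiability and validity in $\prea$ over arbitrary frames are decidable in exponential space. The four satisfiability problems of Theorem~\ref{thm:main} are polynomial-time equivalent, and none of them is in $\pspace$ unless $\pspace=\nexp$.
\end{corollary}

\begin{remark}\label{rem:gap}
Corollary~\ref{cor:main} conflicts with the $\pspace$ bound for finitely branching frames stated in~\cite[Section~4]{KS26}, unless those classes coincide. The procedure given there solves the inequalities of each state separately and then discards them. However, inequalities of different states can share variables. For instance,
\[[a]\half\to\langle b\rangle(\half\bullet\half)\]
never has a value above $\frac34$. The tableau rule for implication introduces a variable $y$. The $a$-successor then requires $y\ge\frac12$, and the $b$-successor requires $y\le\frac14$. Each system is solvable, but their union is not. The tableau calculus itself closes this branch; the gap is in the space-saving procedure.

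Proposition~\ref{prop:hard} applies equally to the full language of~\cite{KS25}, for which a $\pspace$ bound over finitely branching frames is also stated. Our reduction uses $\triangle$, so it does not address the purely {\L}ukasiewicz fragments considered in these papers.
\end{remark}

\section{Fragments of $\prea$}\label{sec:fragments}
For two natural fragments, the same construction gives completeness for more familiar classes. The results of this section hold for both $\Lpr$ and $\Lmod$.

\subsection{Additive Formulas}
Additive formulas contain modal {\L}ukasiewicz logic with $\triangle$. Both examples of Section~\ref{sec:expressivity} are additive, so this fragment already lacks the finite model property.

\begin{theorem}\label{thm:additive}
Satisfiability of additive formulas is $\nexp$-complete, over arbitrary frames and over finitely branching frames.
\end{theorem}
\begin{proof}
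Hardness follows from Propositions~\ref{prop:classes} and~\ref{prop:hard}. For additive $\phi$, the formulas $T$, $\St_\theta$, and $\Phi$ are linear. We may therefore use $f(t)=t/2$ in the proof of Theorem~\ref{thm:main}. Since the constructions of Lemma~\ref{lem:mixed} preserve linearity, both reductions in that proof then produce linear mixed sentences. Proposition~\ref{prop:classes} gives the upper bound.
\end{proof}

\subsection{Bounded Modal Depth}
Say that a formula has \emph{depth at most $k$} if its outer modal depth and the modal depth of each of its events are at most $k$. The numbers of agents and actions are not bounded. For such formulas, the modalities do not increase the complexity of the propositional logic.

\begin{theorem}\label{thm:depth}
For every fixed $k\ge0$, satisfiability of formulas of depth at most $k$ is $\ER$-complete, and it is $\np$-complete for additive formulas of depth at most $k$. This holds over arbitrary frames and over finitely branching frames.
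\end{theorem}
\begin{proof}
By Lemma~\ref{lem:polytope}, $C_\phi$ has a linear existential definition of polynomial size. Since $d\le k$, the formulas $G_d^0$ and $\Phi$ are existential and of polynomial size without sharing. This settles the upper bound over finitely branching frames. Over arbitrary frames, $\ell$ and $e$ in~\eqref{eq:chain} can now be chosen polynomial in $|\phi|$. The tuple $\bar\sigma$ is defined from $\frac12$ by $N_de$ equations $t'=f(t)$. Hence $\Phi(\bar\sigma)$ is expressed by an existential sentence of polynomial size. For additive $\phi$ and $f(t)=t/2$, these sentences are linear, so their truth is in $\np$ (see the proof of Proposition~\ref{prop:classes}).

For hardness, let $\Theta$ be an existential sentence. In the notation of Proposition~\ref{prop:hard}, the formula $\neg(p_0\preceq\zero)\odot\chi_r$ has depth $0$ and is satisfiable iff $\Theta$ is true. The same holds for its probabilistic version. It is additive if $\Theta$ is linear, and linear existential sentences encode Boolean satisfiability.
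\end{proof}

\section{Related Work}\label{sec:related}
The closest work is that of Kozhemiachenko and Sedl\'ar~\cite{KS25,KS26}, from which we take the logic and the separation of events from outer states. Their results for the full language concern finitely branching frames. The depth-zero case of Theorem~\ref{thm:depth} is in substance the known connection between fuzzy probabilistic logics and real arithmetic~\cite{HT01}.

Without $\triangle$, modal {\L}ukasiewicz logic has witnessed models~\cite{Haj05}, and tableaux give a $\nexp$ upper bound for satisfiability~\cite{KPS13}; see also~\cite{DMS18}. For product logic, where infima need not be attained, decidability results were obtained by Cerami and Esteva~\cite{CE22} and Vidal~\cite{Vid23}. They do not cover the combination with {\L}ukasiewicz connectives. Vidal~\cite{Vid21} showed that local satisfiability with $\triangle$ can be undecidable over transitive models. By contrast, Lemma~\ref{lem:types} handles equivalence relations with trees of bounded height.

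The quantifier `for all sufficiently small $\eps>0$' was studied by B\"urgisser and Cucker~\cite{BC09}, and Schaefer and \v{S}tefankovi\v{c}~\cite{SS24} eliminated it in a number of cases. Those works concern fixed quantifier prefixes, whereas the number of such quantifiers in $G_d$ grows with the input. Two ideas behind Lemma~\ref{lem:key} have precedents. Gabrielov and Vorobjov~\cite{GV09} approximate definable sets by unions of compact sets with interleaved small parameters. Koiran~\cite{Koi99} eliminates generic quantifiers by using more test points than there are parameters. Lemma~\ref{lem:key} combines these ideas in a form that survives nesting. Replacing infinitesimals through repeated squaring, as in Lemma~\ref{lem:numbers}, is a standard technique; see, e.g.,~\cite{Koi99,BC09}.

\section{Conclusion and Future Work}\label{sec:conclusion}
Satisfiability in $\prea$ is decidable without any restriction on branching. It is $\MAER$-complete, and neither removing probabilities nor imposing finite branching changes this.

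Several questions remain. We have not determined whether $\MAER$ equals $\nexp$ or $\succER$. Our proof gives no calculus for arbitrary frames, and it would be interesting to turn Definition~\ref{def:star} into tableau rules. Finally, Lemma~\ref{lem:types} relies on each modality looking only one step ahead, so common knowledge and iterated actions need a different argument.

\appendix
\section{Proofs of Section~\ref{sec:expressivity}}

\begin{proof}[Proof of Lemma~\ref{lem:mixed}]
For expansion, replace each Boolean quantifier by the conjunction of its two instances, rename bound variables apart, and pull out the existential quantifiers.

For sharing, take fresh variables $b_1,\dots,b_{r-1}$. For $i<r$, let $\mathsf{sel}_i$ say that $i$ is the least index with $b_i=1$. Let $\mathsf{sel}_r$ say that all $b_i$ are $0$. Each Boolean assignment satisfies exactly one selector, and each selector is satisfiable. So the given formula is equivalent to
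\[\forall b_1,\dots,b_{r-1}\in\{0,1\}\ \exists\bar z\,\Bigl(\Psi\wedge\bigvee_{i=1}^r(\mathsf{sel}_i\wedge\Phi_i)\Bigr).\]

For iteration, let $\rho_h$ denote the $2^h$-fold composition of $\rho$. Then $\rho_{h+1}(\bar u,\bar v)$ is equivalent to
\[\exists\bar w\,\Bigl(\exists\bar y,\bar z\,\bigl(\bar y=\bar u\wedge\bar z=\bar w\wedge\rho_h(\bar y,\bar z)\bigr)\wedge\exists\bar y,\bar z\,\bigl(\bar y=\bar w\wedge\bar z=\bar v\wedge\rho_h(\bar y,\bar z)\bigr)\Bigr).\]
Sharing leaves one copy of $\rho_h$, so the size is polynomial in $h$ and the length of $\rho$. Now compose the $\rho_h$ that correspond to the non-zero binary digits of $e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:classes}]
Truth of linear existential sentences is in $\np$: guess the sign of each affine form and solve the resulting system of linear inequalities in polynomial time~\cite{Sch86}. By expansion, truth of linear mixed sentences is in $\nexp$.

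For hardness, take a one-tape nondeterministic machine running in time $2^{q(m)}$ on inputs of length $m$, where $q$ is a polynomial. Assume that its alphabet is $\{0,\dots,\beta-1\}$, that $0$ is the blank, and that accepting configurations repeat forever. Encode a sequence $c_1c_2\dots$ with finitely many non-blanks by $\sum_ic_i\beta^{-i}\in[0,1)$. A configuration is then a state number together with two reals $l,r$. Here $r$ encodes the tape from the head rightwards, and $l$ encodes the rest, read leftwards.

The scanned symbol is the unique $c$ with $c\le\beta r<c+1$. The first symbol $b$ of $l$ is determined in the same way. Writing $c'$ and moving right is expressed by
\[r'=\beta r-c,\qquad\beta l'=c'+l.\]
Writing $c'$ and moving left is expressed by
\[l'=\beta l-b,\qquad\beta^2r'=\beta b+c'+\beta r-c.\]
So there is a quantifier-free linear relation that relates the code of a configuration to exactly the codes of its successors. The initial code is rational and has polynomial size. By iteration, acceptance within $2^{q(m)}$ steps is expressed by a linear mixed sentence computable in polynomial time. This also proves $\nexp\subseteq\MAER$.

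By~\cite[Lemma~2]{BDLZ24}, $\succER$ equals nondeterministic exponential time on real RAMs. Such a machine can expand a mixed sentence, guess real values for the variables, and evaluate the matrix. Hence $\MAER\subseteq\succER$. The last inclusion follows by applying $\ER\subseteq\pspace$~\cite{Can88} to sentences of exponential length.
\end{proof}

\section{Proofs of Section~\ref{sec:decidability}}

\begin{proof}[Proof of Lemma~\ref{lem:types}]
In a $C$-model, let $x^w$ be the vector of values at $w$. It is a type. Moreover, $w\mathsf R_aw'$ implies $x^w\leadsto_ax^{w'}$, and $w\mathsf E_Aw'$ implies $x^w\leadsto_Ax^{w'}$. We show $G_k(x^w)$ for all $w$ by induction on $k$. Given $\theta\in M$ and $\eps>0$, take $y=x^w$ if $x^w_\theta=1$. Otherwise, take $y=x^{w'}$ for a successor $w'$ that comes within $\eps$ of the infimum defining $x^w_\theta$. In a witnessed model, this works with $\eps=0$ and gives $G_k^0(x^w)$.

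Conversely, assume $G_d(x)$. We build a tree in which each node $u$ has a height $h(u)$ and a vector $x^u$ satisfying $G_{h(u)}$. The root has height $d$ and vector $x$. Let $h(u)>0$, and let $\theta\in M$ have label $m$ and satisfy $x^u_\theta<1$. If $m$ is an agent and $u$ is itself an $m$-child, we do nothing. Otherwise, for each $i\ge1$, we give $u$ an \emph{$m$-child} of height $h(u)-1$, whose vector $y$ satisfies $\St_\theta(x^u,y,1/i)$ and $G_{h(u)-1}(y)$. Since $x^u_\theta<1$, we have $x^u\leadsto_my$.

Let $\mathsf R_a$ link each node to its $a$-children. An $\mathsf E_A$-class consists of a node that is not an $A$-child together with its $A$-children. These sets partition the tree, since $A$-children have no $A$-children. Evaluate the atoms at $u$ according to $x^u$. This is a $C$-model.

We show by induction on $\psi\in S$ that $\I(\psi,u)=x^u_\psi$ whenever $\md(\psi)\le h(u)$. Atoms and connectives are covered by the definition of a type.

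Let $\theta=[a]\psi$ with $\md(\theta)\le h(u)$. At every $a$-child $u'$ of $u$, we have $\I(\psi,u')=x^{u'}_\psi\ge x^u_\theta$. If $x^u_\theta=1$, the infimum is therefore $1$. Otherwise, the children created for $\theta$ show that it equals $x^u_\theta$.

Let $\theta=\knows_A\psi$ with $\md(\theta)\le h(u)$, and let $u_0$ be the top node of the $\mathsf E_A$-class of $u$. Every member $u'$ of the class has height at least $h(u_0)-1\ge\md(\psi)$. Hence
\[\I(\psi,u')=x^{u'}_\psi\ge x^{u'}_\theta=x^{u_0}_\theta=x^u_\theta.\]
If $x^u_\theta=1$, we are done. Otherwise, the children of $u_0$ created for $\theta$ show that the infimum equals $x^u_\theta$.

Thus the root realises $x$. If $G_d^0(x)$ holds, use $G_k^0$ throughout and create a single child, with tolerance $0$, for each $\theta$. The model is then finite, and hence witnessed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:polytope}]
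If $\phi\in\Lmod$ or $\At=\varnothing$, take $C_\phi=[0,1]^\At$. Otherwise, let $\alpha_1,\dots,\alpha_r$ be the events in the atoms of $\phi$. Let $B\subseteq\{0,1\}^r$ be the set of their joint truth patterns at states of event models. Put $c\in C_\phi$ iff, for every agent $A$ occurring in $\phi$, there is $c^A$ in the convex hull of $B$ such that $c_{\Prob_A(\alpha_i)}=c_i^A$ whenever $\Prob_A(\alpha_i)\in\At$. This is a projection of a product of rational polytopes, hence a rational polytope.

Read $\alpha=\alpha_1\wedge\dots\wedge\alpha_r$ as an additive $\Lmod$-formula, with $\neg$ for $\sim$ and $\odot$ for $\wedge$. Event models are then its $C$-models, where $C$ is the set of Boolean vectors. They are witnessed, since all values are Boolean. By Lemma~\ref{lem:types} applied to $\alpha$, each pattern in $B$ occurs in a finite event model, and $B$ is a projection of the set defined by the corresponding formula $G^0_{\md(\alpha)}$. By sharing, this gives a linear mixed definition of $B$ in polynomial time. If $\md(\alpha)$ is bounded, $G^0_{\md(\alpha)}$ is already an existential formula of polynomial size.

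By Carath\'eodory's theorem, $c^A$ lies in the convex hull of $B$ iff $c^A=\sum_{j=0}^r\lambda_jb^j$ for some $b^j\in B$ and $\lambda_j\ge0$ with $\sum_j\lambda_j=1$. Each product $\lambda_jb_i^j$ can be replaced by a variable $t$ subject to $(b_i^j=0\wedge t=0)\vee(b_i^j=1\wedge t=\lambda_j)$. This proves Item~2.

For Item~1, take a probabilistic model. The sets of states with a given pattern $b\in B$ are measurable and partition $W$. So $(\mu_{w,A}(\|\alpha_i\|))_{i\le r}$ is a convex combination of members of $B$, and the values of the atoms define a $C_\phi$-model on the same frame.

Conversely, take a $C_\phi$-model. Add to its frame, disjointly, a finite event model containing a state $u_b$ with pattern $b$ for each $b\in B$. Make all variables false at the old states and all sets measurable. For an old state $w$ and an agent $A$ occurring in $\phi$, write the corresponding $c^A$ as a convex combination $\sum_b\lambda_bb$, and let $\mu_{w,A}$ put mass $\lambda_b$ on $u_b$. Choose all other measures to be point masses. The patterns at the states $u_b$ are unaffected by the disjoint union. So all atoms, and hence all formulas in $S$, keep their values at the old states. Finite branching is preserved.
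\end{proof}

The last two proofs use the following estimate. Let $P$ have degree at most $\delta$ and dominant term $cX^u$, and let $H$ bound the sum of the absolute values of its coefficients. If $0<s_1<1$ and $0<s_{i+1}\le s_i^{\delta+1}$ for all $i<N$, then
\begin{equation}\label{eq:dominant}
|P(\bar s)-c\bar s^{\,u}|\le Hs_1\bar s^{\,u}.
\end{equation}
Indeed, let $X^v$ be another monomial of $P$, and let $i$ be the largest index with $v_i\neq u_i$. Then $v_i>u_i$. If $i=1$, then $\bar s^{\,v}/\bar s^{\,u}\le s_1$. If $i>1$, then $\bar s^{\,v}/\bar s^{\,u}\le s_is_{i-1}^{-\delta}\le s_{i-1}\le s_1$.

\begin{proof}[Proof of Lemma~\ref{lem:towers}]
A tower satisfies the hypotheses of~\eqref{eq:dominant}, and $Hs_1<|c|/2$ for $H\in F$. This proves Item~1.

For Item~2, recall that a root of a monic polynomial is bounded in absolute value by $1$ plus the sum of the absolute values of the coefficients. So every element of the real closure of a field $L$ is bounded by an element of $L$. Taking inverses, an infinitesimal over $L$ is infinitesimal over its real closure. This settles $i=0$.

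For $i\ge1$, it remains to show that $s_{i+1}$ is infinitesimal over $F(s_1,\dots,s_i)$. By~\eqref{eq:dominant}, a non-zero $P\in F[X_1,\dots,X_i]$ of degree $\delta$ satisfies
\[s_i^{\delta+1}\le|P(s_1,\dots,s_i)|\le1/s_i.\]
Hence every positive element of $F(s_1,\dots,s_i)$ is at least some power of $s_i$, and so exceeds $s_{i+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:numbers}]
We use the following case of effective quantifier elimination~\cite[Theorem~14.16]{BPR06}. Suppose that a prenex existential formula has $k$ bound and $N$ free variables, and that its polynomials have degree at most $\delta_0\ge2$ and integer coefficients of bit size at most $\tau$. Then it is equivalent to a Boolean combination of sign conditions on integer polynomials of degree $\delta_0^{O(k)}$ and coefficient bit size $\tau\delta_0^{O(kN)}$.

For $\Phi$, the numbers $k,N,\delta_0,\tau$ are all $O(\ell)$. A polynomial of degree $\delta$ in $N$ variables has at most $(\delta+1)^N$ terms. So, for a sufficiently large absolute $\kappa$, the resulting polynomials have degree at most $\delta$ and sum of absolute values of coefficients at most $H$, where
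\[\delta+1\le2^{\ell^\kappa},\qquad\log_2(2H)\le2^{\ell^\kappa}.\]
For $f(t)=t^2$, we get $\sigma_1=2^{-2^e}\le1/(2H)$ and $\sigma_{i+1}=\sigma_i^{2^e}\le\sigma_i^{\delta+1}$. Dominant coefficients are non-zero integers. By~\eqref{eq:dominant}, each non-zero polynomial in the quantifier-free formula therefore has the sign of its dominant coefficient at $\bar\sigma$. By Lemma~\ref{lem:towers}, it has the same sign at $\bar s$. The equivalence between $\Phi$ and the quantifier-free formula transfers from $\R$ to $K$, and the claim follows.

Now let $\Phi$ be linear. Write it as a disjunction of formulas $\exists\bar y\,(J\bar y\mathrel{\triangleleft}b(\bar s))$. Here $J$ is an integer matrix, $b$ is a vector of integer affine forms, and $\triangleleft$ is $\le$ or $<$ in each row. The dimensions and bit sizes are $O(\ell)$. By Motzkin's transposition theorem~\cite[Chapter~7]{Sch86}, such a system is solvable iff every $\lambda\ge0$ with $\lambda J=0$ satisfies $\lambda b(\bar s)\ge0$, with strict inequality whenever $\lambda$ is positive on a strict row.

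It suffices to check this condition on generators of the cone $\{\lambda\ge0:\lambda J=0\}$. By Cramer's rule, the cone has finitely many integer generators whose entries are $0$, $1$, or absolute values of minors of $J$. These have bit size polynomial in $\ell$. So, enlarging $\kappa$ if necessary, $\Phi$ is equivalent to a Boolean combination of sign conditions on integer affine forms with $\log_2(2H)\le\ell^\kappa$.

For $f(t)=t/2$, each member of the sequence $1,\sigma_1,\dots,\sigma_N$ after the first is at most $2^{-e}\le1/(2H)$ times its predecessor. So each non-zero affine form again has the sign of its dominant coefficient at $\bar\sigma$, and we conclude as before.
\end{proof}

\end{document}
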